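# How Often Must the Server Be Trusted? Tight Rates for Private Federated Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In private Federated Learning (FL) with $M$ machines, a trusted server lowers the error caused by privacy by a factor of $\sqrt M$. We ask how much of this gain remains if the server is trusted in only $k$ rounds. For smooth Stochastic Convex Optimization (SCO), we show that the cost of distrust falls like $1/k$ with one pass over the data, and like $1/k^{3/2}$ with many passes. Thus $O(\sqrt M)$ and $O(M^{1/3})$ trusted rounds, respectively, recover the trusted-server rate, independently of the sample size and the dimension. We prove matching lower bounds for first-order protocols in high dimension. One pass is known to be optimal when the server is always trusted or never trusted. In between, it is polynomially suboptimal.

## 1 Introduction

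Consider $M$ machines, each holding $n$ private samples, that minimize a smooth convex population loss in $d$ dimensions through a central server. Let $\rho$ be the level of Differential Privacy (DP), and set
$$U:=\frac{\sqrt d}{\rho n\sqrt M},\qquad \mathcal E_{\rm tr}:=\frac1{\sqrt{nM}}+\frac U{\sqrt M}.$$
Reshef & Levy (2024) give two one-pass algorithms that differ in who adds the noise. If every machine protects its own messages, the excess loss is $O(1/\sqrt{nM}+U)$. If the server is trusted to average first and add noise afterwards, it is $O(\mathcal E_{\rm tr})$.

Since the two algorithms share their rounds and their estimator, one can make this choice round by round. There is a reason to do so. In practice a trusted round is a call to secure aggregation or to trusted hardware, whereas an untrusted, or *open*, round is an ordinary message. So how many trusted rounds does the trusted rate require?

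The protocols we know of that attain this rate trust every round. For $\rho=1$ and $d=nM$, this means $n$ rounds in Reshef & Levy (2024), and $\tilde O((nM)^{1/4})$ rounds for the best accelerated methods (Gao et al., 2024; Choquette-Choo et al., 2025). We show that the answer does not grow with $n$ or $d$. Our contributions are:

- **One Pass.** With $k$ trusted rounds and at most three gradients per sample, we obtain excess loss $O(\mathcal E_{\rm tr}+\min\{U/k,\,1/k^2\})$.
- **Many Passes.** If samples may be reused, we obtain $O(\mathcal E_{\rm tr}+\min\{U/k^{3/2},\,1/k^2\})$. Both bounds allow heterogeneous data and have no logarithmic factors.
- **Lower Bounds.** In both cases the term that depends on $k$ is optimal up to a constant, already for homogeneous quadratics. In the example above, with $n\gg M^2$, the number of trusted rounds needed is $\Theta(\sqrt M)$ with one pass and $\Theta(M^{1/3})$ with many.

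**Remark.** Our algorithms use a trusted round only to publish a noisy average of one vector per machine. Our lower bounds let it perform any computation on all gradients evaluated so far. They assume that machines evaluate their losses only at broadcast points, and that the total number of rounds is at most $cd/k^4$. Section 2.3 states the model.

### Related Work

**Intermediate trust.** Lowy & Razaviyayn (2023) and Gao et al. (2024) establish the optimal untrusted rates. Shuffling (Cheu et al., 2022) and secure aggregation (Kairouz et al., 2021) weaken the trusted party, but call it in every round. The hybrid model of Avent et al. (2017) divides trust between users. To our knowledge, the effect of dividing it between rounds has not been studied for SCO.

**Techniques.** Our estimator is that of $\mu^2$-SGD (Levy, 2023), as privatized by Reshef & Levy (2024); see also Zhang et al. (2022). Anchor gradients come from Johnson & Zhang (2013). Noise proportional to distance appears in Arora et al. (2023) and Murata & Suzuki (2023). Our two loops are a form of accelerated gradient sliding (Lan & Ouyang, 2022), and localization is due to Feldman et al. (2020).

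The lower bound combines Nesterov's (2004) tridiagonal quadratic, padding with null samples (Bassily et al., 2014), and the Gaussian conditioning of Simchowitz et al. (2018). The main new steps are Lemma B.1, which absorbs noise that scales with the algorithm's own excursion, and Appendix E, which turns a privacy budget into a bound on the depth of the queries.

## 2 Preliminaries

### 2.1 Convex Loss Minimization

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter $D$ and projection $\Pi_{\mathcal K}$. Machine $i$ holds a set $\mathcal S_i$ of $n$ samples from $\mathcal D_i$, and all samples are independent. The objective and the excess loss are
$$f(x):=\frac1M\sum_{i=1}^M\mathbb E_{z\sim\mathcal D_i}f(x;z),\qquad \mathcal R(x):=\mathbb Ef(x)-\min_{\mathcal K}f.$$

**Assumptions.** Each $f(\cdot;z)$ is convex and $L$-smooth on $\mathcal K$, with $\|\nabla f(x;z)\|\le G$. The upper bounds also assume $M\le n$ and $1\le k\le n/4$.

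**Notations.** We put $S:=G+4LD$. A batch in place of $z$ denotes an average over that batch. The letters $c,C$ denote positive universal constants.

### 2.2 Differential Privacy

An algorithm is *$\rho$-private* if it is $(\alpha,\alpha\rho^2/2)$-RDP for every $\alpha>1$ (Mironov, 2017). That is, its output laws on two datasets that differ in one sample have order-$\alpha$ Rényi divergence at most $\alpha\rho^2/2$.

### 2.3 Federated Learning with a Trust Budget

**Definition 2.1.** A *$(T,k)$-protocol* has $T$ rounds and a public transcript. A fixed set of at most $k$ rounds is trusted, and the others are open. Each round starts with the server broadcasting a point of $\mathcal K$. Machines access their samples only through *evaluations*: the values and gradients of the sample losses at the points broadcast so far.

- In an **open** round, each machine publishes any function of the transcript, its evaluations so far, and its private coins.
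- In a **trusted** round, the server publishes any randomized function of the transcript and of all evaluations so far. It retains nothing else.

The broadcast points and the output are randomized functions of the transcript, and become part of it. The protocol is $\rho$-private if the whole transcript is, for all losses satisfying our assumptions.

The protocol is *one-pass* if each index $j\in[n]$ is assigned in advance to a round, and every machine evaluates its $j$-th sample only in that round.

Both algorithms of Reshef & Levy (2024) are one-pass protocols, with $k=0$ and $k=T$.

A trusted round does not see the machines' coins. Some such restriction is needed when its output is unbounded. Otherwise it could publish noisy sums of the machines' future noise for all rounds at once.

## 3 Our Algorithm Mechanisms

### 3.1 Trusted Anchors

We divide time into $k$ blocks. Each starts with a trusted round, which estimates the gradient at an *anchor* point. The remaining rounds are open, and estimate only how the gradient differs from its value at the anchor. Both estimates use the corrected momentum of $\mu^2$-SGD.

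### 3.2 Noise Proportional to the Excursion

By smoothness, an open message needs noise proportional to the largest distance traveled from the anchor so far. That distance is public. Such noise behaves like an error of order $\kappa LU$ in the curvature. Here $\kappa=k$ if the blocks split the data, and $\kappa=\sqrt k$ if they share it.

A proximal weight $\beta\gtrsim\kappa LU$ absorbs this error, and $k$ accelerated proximal steps then have error $\beta D^2/k^2$. This is the source of the rates $U/k$ and $U/k^{3/2}$.

## 4 Anchored $\mu^2$ for Differentially Private FL

**Algorithmic Approach.** Each block has $N$ open rounds. We use the weights
$$A_t=\frac{t(t+1)}2,\qquad \omega_s=\frac{2s}{N(N+1)},\qquad \Omega_s=\sum_{r\le s}\omega_r .$$
In round $s\in\{0,\dots,N\}$ of block $t$, machine $i$ uses a batch $\mathcal B_{t,s,i}$. There are two modes.

- **Split mode** ($\kappa=k$, requires $2kN\le n$). The batches are disjoint. They have size $Nb$ for $s=0$ and size $b$ otherwise, where $b=\lfloor n/(2kN)\rfloor\ge n/(4kN)$.
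- **Full mode** ($\kappa=\sqrt k$). Every batch is $\mathcal S_i$.

---

**Algorithm 1: Anchored $\mu^2$**

**Inputs:** the mode, $k$, $N$, $\beta>0$, $x_0\in\mathcal K$, and a regularization weight $\lambda\ge0$, with $\lambda=0$ in split mode.

**Initialize:** $w_0=y_0=x_0$ and $q_{0,i}=0$.

**For** $t=1,\dots,k$:

1. Let $X_t(v):=(A_{t-1}x_{t-1}+tv)/A_t$ and $y_t:=X_t(w_{t-1})$. Define
$$h(v;z):=t\big(\nabla f(X_t(v);z)-\nabla f(y_t;z)\big).$$
2. **Trusted round.** The server broadcasts $y_t$. Machine $i$ computes
$$q_{t,i}=q_{t-1,i}+t\nabla f(y_t;\mathcal B_{t,0,i})-(t-1)\nabla f(y_{t-1};\mathcal B_{t,0,i}).$$
The server publishes $\tilde q_t=\frac1M\sum_iq_{t,i}+\zeta_t$, where $\zeta_t\sim\mathcal N(0,\sigma^2I)$ and $\sigma=\frac{8Sk\sqrt{2k}}{\rho nM}$.
3. Set $p_0=\bar p_0=v_0=w_{t-1}$ and $u_{0,i}=0$. Write $R_s:=\max_{r\le s}\|p_r-p_0\|$.
4. **Open rounds.** For $s=1,\dots,N$:
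   - The server sets $v_s=(\Omega_{s-1}\bar p_{s-1}+\omega_sp_{s-1})/\Omega_s$ and broadcasts $X_t(v_s)$.
   - Machine $i$ computes
   $$u_{s,i}=u_{s-1,i}+s\,h(v_s;\mathcal B_{t,s,i})-(s-1)\,h(v_{s-1};\mathcal B_{t,s,i}).$$
   It publishes $u_{s,i}+Y_{s,i}$, where $Y_{s,i}\sim\mathcal N(0,\tau_s^2I)$ and $\tau_s=\frac{144\,\kappa N\sqrt{2N}\,LR_{s-1}}{\rho n}$.
   - The server updates
   $$g_s=\tilde q_t+\frac1{sM}\sum_i(u_{s,i}+Y_{s,i})+t\lambda\big(X_t(v_s)-x_0\big),$$
   $$p_s=\Pi_{\mathcal K}\!\left(\frac{\omega_sp_0+(\frac14+\Omega_{s-1})p_{s-1}-\omega_sg_s/\beta}{\frac14+\Omega_s}\right),\qquad \bar p_s=\frac{\Omega_{s-1}\bar p_{s-1}+\omega_sp_s}{\Omega_s}.$$
5. Set $x_t=X_t(\bar p_N)$ and $w_t=p_N$.

**Output:** $x_k$.

---

We also use a variant with *open anchors*, which has no trusted rounds. In step 2, each machine publishes $q_{t,i}+\mathcal N(0,M^2\sigma^2I)$, and $\tilde q_t$ is the average of these messages.

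**Computational Complexity.** There are $k(N+1)$ rounds. Split mode computes at most three gradients per sample.

### 4.1 Gradient Error & Sensitivity Analysis

**Lemma 4.1.** For every transcript and every $z$,
$$\|t\nabla f(y_t;z)-(t-1)\nabla f(y_{t-1};z)\|\le S,\qquad \|h(v_s;z)\|\le2LR_{s-1},$$
$$\|s\,h(v_s;z)-(s-1)\,h(v_{s-1};z)\|\le18LR_{s-1}.$$

In split mode, let $\Phi=f$ and $\eta=1/\sqrt{nM}$. In full mode, fix the data, let $\Phi$ be the empirical loss plus $\frac\lambda2\|x-x_0\|^2$, and let $\eta=0$. Put $\gamma=U/\sqrt M$ for trusted anchors and $\gamma=U$ for open anchors. Let $C_0=2\cdot10^5$.

**Lemma 4.2.** Suppose that $\beta\ge64(L+\lambda)/N^2$, and that either $\beta\ge C_0\kappa LU$ or $N=1$. Then for every fixed $x\in\mathcal K$,
$$\mathbb E\Phi(x_k)-\Phi(x)\le\frac{\beta\|x_0-x\|^2}{A_k}+\frac{Ck^2S^2(\gamma^2+\eta^2)}\beta+CSD\eta .$$

Both lemmas are proved in Appendix B. The noises $Y_{s,i}$ constrain $\beta$, but contribute no term to the bound.

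## 5 One Pass

### 5.1 Privacy Guarantees

**Theorem 5.1.** Algorithm 1 in split mode is $\rho$-private.

The proof is in Appendix C. It combines Lemma 4.1 with Gaussian composition.

### 5.2 Convergence Guarantees

**Theorem 5.2.** Let $\mathcal E:=\mathcal E_{\rm tr}+\min\{U/k,\,1/k^2\}$. Run Algorithm 1 in split mode with $N=\lceil1/(4k\sqrt{\mathcal E})\rceil$ and $\beta=C_0k^2S\mathcal E/D$. This is a one-pass $(T,k)$-protocol with $T\le2k+\mathcal E^{-1/2}$, and
$$\mathcal R(x_k)\le CSD\left(\frac1{\sqrt{nM}}+\frac{\sqrt d}{\rho nM}+\min\left\{\frac Uk,\frac1{k^2}\right\}\right).$$

The proof, in Appendix D.1, checks the conditions of Lemma 4.2.

## 6 Many Passes

Full mode tolerates a smaller $\beta$, but it minimizes an empirical loss. To control the population loss, we run it in stages with growing regularization.

Let $\mathcal E':=\mathcal E_{\rm tr}+\min\{U/k^{3/2},\,1/k^2\}$. If $\sqrt kU\ge1$, then $\mathcal E'=\mathcal E$ and Theorem 5.2 already gives this rate. So assume $\sqrt kU<1$.

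---

**Algorithm 2: Localized Anchored $\mu^2$**

**Initialize:** $x^{(0)}\in\mathcal K$ and $\lambda_0=32C_0S\mathcal E'/D$.

**For** $j=1,\dots,J=\lfloor\log_2n\rfloor$: each machine takes $n_j=\lfloor n/2^j\rfloor$ unused samples. Obtain $x^{(j)}$ by running Algorithm 1 on them in full mode, starting from $x^{(j-1)}$, with
$$k_j=\left\lceil \frac k{4^j}\right\rceil,\quad \lambda_j=256^j\lambda_0,\quad \beta_j=\frac{\lambda_jA_{k_j}}{512},\quad N_j=\left\lceil8\sqrt{\frac{L+\lambda_j}{\beta_j}}\right\rceil .$$
Use trusted anchors if $4^j\le k$, and open anchors otherwise.

**Output:** $x^{(J)}$.

---

### 6.1 Privacy Guarantees

**Theorem 6.1.** Algorithm 2 is $\rho$-private.

The proof is in Appendix C.

### 6.2 Convergence Guarantees

**Theorem 6.2.** Algorithm 2 is a $(T,k)$-protocol with $T=O(k+\log n+\mathcal E'^{-1/2})$, and
$$\mathcal R(x^{(J)})\le CSD\left(\frac1{\sqrt{nM}}+\frac{\sqrt d}{\rho nM}+\frac U{k^{3/2}}\right).$$

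The full proof is in Appendix D.2.

*Proof Sketch.* The regularized empirical minimizer of each stage generalizes by stability. Lemma 4.2 brings $x^{(j)}$ close enough to it to pay for the next, larger regularizer. After $\log_4k$ stages, the regularizer is so strong that open anchors suffice.

## 7 Lower Bounds

**Theorem 7.1.** Let $\mathcal K$ be a Euclidean ball of diameter $D$. Let $1\le k\le T$ and $d\ge\max\{CTk^4,\rho^2M\}$. For every $\rho$-private $(T,k)$-protocol, there is an instance with quadratic losses and $\mathcal D_1=\dots=\mathcal D_M$ on which
$$\mathcal R(x_{\rm out})\ge c\min\{G,LD\}\,D\cdot\min\left\{\frac U{k^{3/2}},\frac1{k^2}\right\}.$$
For one-pass protocols, the same holds with $U/k$ in place of $U/k^{3/2}$.

When $LD=\Theta(G)$, this matches the terms that depend on $k$ in Theorems 5.2 and 6.2. The full proof is in Appendix E.

*Proof Sketch.* A fraction $\delta=\min\{1,\kappa U\}$ of the samples carry one random quadratic, and the rest are zero. Privacy limits the open rounds to $O(kd)$ nats about newly evaluated gradients. By a transport inequality, the queries then fall into $O(k)$ consecutive groups, with only weak interaction inside each group. Such queries make no more progress than $O(k)$ steps along Nesterov's chain, which leaves error $\Omega(\delta/k^2)$.

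**Corollary 7.2.** Let $\mathcal K$ be a ball, $LD=\Theta(G)$, $\rho=1$, $d=nM$ and $n\ge CM^2$. Among protocols with at most $cn/M$ rounds, the least $k\ge1$ that gives excess loss $O(SD\,\mathcal E_{\rm tr})$ is $\Theta(\sqrt M)$ with one pass, and $\Theta(M^{1/3})$ in general.

*Proof.* Here $U=1/\sqrt n$ and $\mathcal E_{\rm tr}=2U/\sqrt M$. For $k\le\lceil\sqrt M\rceil$ we have $kU<1$ and $d\ge CTk^4$, so Theorem 7.1 gives necessity. Theorems 5.2 and 6.2 give sufficiency, with $O((nM)^{1/4})\le cn/M$ rounds. ∎

## 8 Conclusion

A small number of trusted rounds, depending only on the number of machines, gives the full benefit of a trusted server. Reusing data reduces this number from $\sqrt M$ to $M^{1/3}$, so trust and computation trade off against each other. Our lower bound leaves open protocols with more than $cd/k^4$ rounds or with unrestricted local computation. We have also not determined the sharp dependence on $L$ when $LD\gg G$.

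## References

- Arora, Bassily, González, Guzmán, Menart, Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- Avent, Korolova, Zeber, Hovden, Livshits. BLENDER: Enabling local search with a hybrid differential privacy model. USENIX Security, 2017.
- Bassily, Smith, Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
- Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- Cheu, Joseph, Mao, Peng. Shuffle private stochastic convex optimization. ICLR, 2022.
- Choquette-Choo, Ganesh, Thakurta. Optimal rates for O(1)-smooth DP-SCO with a single epoch and large batches. ALT, 2025.
- Davidson, Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- Dumitriu, Edelman. Matrix models for beta ensembles. J. Math. Phys., 2002.
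- Feldman, Koren, Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
- Gao, Lowy, Zhou, Wright. Private heterogeneous federated learning without a trusted server revisited. ICML, 2024.
- Haagerup, de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. Proc. AMS, 1992.
- Johnson, Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- Kairouz, Liu, Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. ICML, 2021.
- Lan, Ouyang. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl., 2022.
- Lenglart. Relation de domination entre deux processus. Ann. Inst. H. Poincaré B, 1977.
- Levy. $\mu^2$-SGD: Stable stochastic optimization via a double momentum mechanism. arXiv, 2023.
- Lowy, Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. ICLR, 2023.
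- Mironov. Rényi differential privacy. CSF, 2017.
- Murata, Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
- Nesterov. *Introductory Lectures on Convex Optimization.* 2004.
- Reshef, Levy. Private and federated stochastic convex optimization: Efficient strategies for centralized systems. ICML, 2024.
- Shalev-Shwartz, Shamir, Srebro, Sridharan. Stochastic convex optimization. COLT, 2009.
- Simchowitz, El Alaoui, Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
- Zhang, Tran, Cutkosky. Differentially private online-to-batch for smooth losses. NeurIPS, 2022.

## A Additional Theorems and Lemmas

We use the following known results.

**Lemma A.1** (Mironov, 2017). Fix two datasets. Suppose that, given the earlier releases, release $j$ is Gaussian with the same covariance $\sigma_j^2I$ under both, and with means at distance at most $\rho_j\sigma_j$. Here $\sigma_j\ge0$ may depend on the earlier releases, but $\rho_j$ may not. Then the order-$\alpha$ divergence between the two sequences of releases is at most $\frac\alpha2\sum_j\rho_j^2$.

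**Lemma A.2** (Bun & Steinke, 2016). The output laws of a $\rho$-private algorithm on datasets that differ in $g$ samples have KL divergence at most $g^2\rho^2/2$.

**Lemma A.3** (Shalev-Shwartz et al., 2009; Gao et al., 2024). Let $\hat f$ be an average of $m$ independent convex $G$-Lipschitz losses, not necessarily identically distributed, and let $f=\mathbb E\hat f$. If $\hat x$ minimizes $\hat f+\frac\lambda2\|\cdot-x_0\|^2$ over $\mathcal K$, then $\mathbb E[f(\hat x)-\hat f(\hat x)]\le4G^2/(\lambda m)$.

**Lemma A.4** (Lenglart, 1977). Square-integrable real martingale differences $\xi_r$ satisfy
$$\mathbb E\max_s\Big|\sum_{r\le s}\xi_r\Big|\le3\,\mathbb E\Big(\sum_r\mathbb E_{r-1}\xi_r^2\Big)^{1/2}.$$

A *GOE matrix* $W$ is a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, with law $\mathcal N(0,2/d)$ on the diagonal and $\mathcal N(0,1/d)$ above it.

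**Lemma A.5.**

**(a)** (Davidson & Szarek, 2001.) The operator norm of a $p\times q$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries has mean at most $(\sqrt p+\sqrt q)/\sqrt d$ and variance at most $1/d$. By Jensen's inequality, zeroing a fixed set of entries does not increase the mean. Also, $\Pr(\|W\|>2+\theta)\le2e^{-d\theta^2/4}$.

**(b)** (Rotation invariance; see Simchowitz et al., 2018.) Suppose a randomized process has accessed $W$ only through the products $We_0,\dots,We_{j-1}$, for adaptively chosen orthonormal vectors. Given its history, the compression of $W$ to their orthogonal complement again has independent Gaussian entries with the variances above, in any orthonormal basis determined by that history.

**(c)** (Dumitriu & Edelman, 2002.) For a fixed unit vector $e_0$, there is a random orthonormal basis starting with $e_0$ in which $W$ is tridiagonal. The diagonal entries are $\mathcal N(0,2/d)$, and the $j$-th off-diagonal entry has the law of $\chi_{d-j}/\sqrt d$.

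**(d)** (Talagrand, 1996.) Suppose the law of $X$ has KL divergence $K$ from $\mathcal N(0,I/d)$, in any dimension. Then $X$ can be coupled with $X'\sim\mathcal N(0,I/d)$ so that $\mathbb E\|X-X'\|^2\le2K/d$.

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

Since $t/A_t=2/(t+1)$, for $t\ge2$ we have $\|y_t-x_{t-1}\|\le2D/(t+1)$ and $\|x_{t-1}-y_{t-1}\|\le2D/t$. Hence $(t-1)\|y_t-y_{t-1}\|\le4D$, and the first quantity is at most $G+4LD$.

The map $h(\cdot;z)$ vanishes at $p_0$ and has Lipschitz constant $t^2L/A_t\le2L$. The point $v_s$ is a convex combination of $p_0,\dots,p_{s-1}$. This gives the second bound.

For $s\ge2$,
$$v_s-v_{s-1}=\tfrac2{s+1}(p_{s-1}-\bar p_{s-1})+\tfrac2s(p_{s-1}-p_{s-2}).$$
So $(s-1)\|v_s-v_{s-1}\|\le8R_{s-1}$, and the third quantity is at most $2LR_{s-1}+16LR_{s-1}$. ∎

### B.2 A Single Block

**Lemma B.1.** Let a convex $\Lambda$-smooth function $\phi$ and points $p_0,x\in\mathcal K$ be determined before the block starts. Run the updates of $v_s,p_s,\bar p_s$ with
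$$g_s=\nabla\phi(v_s)+\zeta+Z_s/\omega_s+\varepsilon_s .$$
Assume that $\zeta$ is drawn at the start of the block and has conditional mean zero. Assume also that, given the past,
$$\mathbb E_{s-1}Z_s=0,\qquad \mathbb E_{s-1}\|Z_s\|^2\le\nu^2R_{s-1}^2/N.$$
Put $B=\sum_s\omega_s\|\varepsilon_s\|$. If $\beta\ge\max\{400\nu,\,32\Lambda/N^2\}$, then
$$\mathbb E[\phi(\bar p_N)-\phi(x)]\le\frac{5\beta}8\,\mathbb E\big[\|p_0-x\|^2-\|p_N-x\|^2\big]+\frac{\mathbb E\|\zeta\|^2+\mathbb EB^2}\beta+D\,\mathbb EB .$$

*Proof.* Put $\psi=\phi+\langle\zeta,\cdot\rangle$ and $\Psi=\psi+\frac\beta2\|\cdot-p_0\|^2$.

**First Part: a pathwise inequality.** Let $y\in\mathcal K$ and $c_s=\frac14+\Omega_s$. The point $p_s$ minimizes over $\mathcal K$ the $\beta c_s$-strongly convex function
$$p\mapsto\omega_s\langle g_s,p\rangle+\tfrac\beta2\omega_s\|p-p_0\|^2+\tfrac\beta2c_{s-1}\|p-p_{s-1}\|^2 .$$
Comparing its values at $p_s$ and $y$, and using $c_{s-1}\ge\frac14$, we get
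$$\begin{aligned}\omega_s\langle g_s,p_s-y\rangle\le{}&\tfrac\beta2\omega_s\big(\|y-p_0\|^2-\|p_s-p_0\|^2\big)-\tfrac\beta8\|p_s-p_{s-1}\|^2\\&+\tfrac\beta2\big(c_{s-1}\|p_{s-1}-y\|^2-c_s\|p_s-y\|^2\big).\end{aligned}$$

Next, $\bar p_s-v_s=\frac{\omega_s}{\Omega_s}(p_s-p_{s-1})$ and $\frac{\Lambda\omega_s^2}{2\Omega_s}\le\frac{2\Lambda}{N^2}\le\frac\beta{16}$. Smoothness and convexity at $v_s$ therefore give
$$\Omega_s\psi(\bar p_s)-\Omega_{s-1}\psi(\bar p_{s-1})-\omega_s\psi(y)\le\omega_s\langle\nabla\psi(v_s),p_s-y\rangle+\tfrac\beta{16}\|p_s-p_{s-1}\|^2 .$$
Also, $\langle Z_s,p_{s-1}-p_s\rangle\le\frac4\beta\|Z_s\|^2+\frac\beta{16}\|p_s-p_{s-1}\|^2$.

Combine these three inequalities and sum over the steps. Using $\sum_{r\le s}\omega_r\|p_r-p_0\|^2\ge\Omega_s\|\bar p_s-p_0\|^2$, we obtain
$$\Omega_s\big(\Psi(\bar p_s)-\Psi(y)\big)+\tfrac\beta2c_s\|p_s-y\|^2\le\tfrac\beta8\|p_0-y\|^2+\Xi_s(y),\tag{1}$$
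where
$$\Xi_s(y):=\sum_{r\le s}\Big(\tfrac4\beta\|Z_r\|^2+\langle Z_r,y-p_{r-1}\rangle+\omega_r\langle\varepsilon_r,y-p_r\rangle\Big).$$

**Second Part: the excursion.** Let $p^*=\arg\min_{\mathcal K}\Psi$. This point is determined before $Z_1$ is drawn. Put
$$\Delta=\max_{0\le s\le N}\|p_s-p^*\|,\qquad \Xi^*=\max_{0\le s\le N}\Xi_s(p^*),\qquad a=\|\bar p_N-p_0\|.$$
Inequality (1) with $y=p^*$, and the $\beta$-strong convexity of $\Psi$, give
$$\Delta^2\le\|p_0-p^*\|^2+8\Xi^*/\beta,\qquad \|\bar p_N-p^*\|^2\le\tfrac14\|p_0-p^*\|^2+2\Xi^*/\beta .$$
Since $\|p_0-p^*\|^2\le2a^2+2\|\bar p_N-p^*\|^2$, the second inequality yields $\|p_0-p^*\|^2\le4a^2+8\Xi^*/\beta$. Hence
$$\Delta^2\le4a^2+16\,\Xi^*/\beta .$$

We have $R_N\le2\Delta$. So the conditional variances of the martingale terms in $\Xi_s(p^*)$ sum to at most $4\nu^2\Delta^4$. By Lemma A.4, the bound $B\Delta\le\beta\Delta^2/64+16B^2/\beta$, and $\nu\le\beta/400$,
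$$\mathbb E\,\Xi^*\le\Big(\frac{16\nu^2}\beta+6\nu+\frac\beta{64}\Big)\mathbb E\Delta^2+\frac{16\,\mathbb EB^2}\beta\le\frac\beta{32}\mathbb E\Delta^2+\frac{16\,\mathbb EB^2}\beta .$$
As $\Delta\le D$, we may rearrange to get $\mathbb E\Delta^2\le8\,\mathbb Ea^2+512\,\mathbb EB^2/\beta^2$. Therefore
$$\mathbb E\,\Xi_N(x)\le\frac{16\nu^2}\beta\mathbb E\Delta^2+D\,\mathbb EB\le\frac\beta4\mathbb Ea^2+\frac{\mathbb EB^2}\beta+D\,\mathbb EB.\tag{2}$$

**Third Part.** For $s=N$ and $y=x$, inequality (1) reads
$$\phi(\bar p_N)-\phi(x)\le\tfrac{5\beta}8\big(\|p_0-x\|^2-\|p_N-x\|^2\big)-\tfrac\beta2a^2+\langle\zeta,x-\bar p_N\rangle+\Xi_N(x).$$
Moreover,
$$\mathbb E\langle\zeta,x-\bar p_N\rangle=\mathbb E\langle\zeta,p_0-\bar p_N\rangle\le\mathbb E\|\zeta\|^2/\beta+\tfrac\beta4\mathbb Ea^2 .$$
Take expectations and apply (2). The terms in $a^2$ cancel. ∎

### B.3 Proof of Lemma 4.2

In block $t$, we apply Lemma B.1 to $\phi(v)=A_t\Phi(X_t(v))$. Its gradient is $t\nabla\Phi(X_t(v))$, so we may take $\Lambda=2(L+\lambda)$.

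**Privacy noise.** Let $\zeta$ be the noise in $\tilde q_t$. For either kind of anchor, $\mathbb E\|\zeta\|^2=128k^3S^2\gamma^2$. Let $Z_s=\frac{\omega_s}{sM}\sum_iY_{s,i}$. Then
$$\mathbb E_{s-1}\|Z_s\|^2\le\frac{4d\tau_s^2}{N^4M}\le\frac{(408\,\kappa LU)^2R_{s-1}^2}N .$$
So we may take $\nu=408\,\kappa LU$. If $N=1$, then $R_0=0$ and we may take $\nu=0$. In both cases $\beta\ge400\nu$.

**Sampling error.** In full mode the recursions telescope to $q_{t,i}=t\nabla f(y_t;\mathcal S_i)$ and $u_{s,i}=s\,h(v_s;\mathcal S_i)$. Thus $\varepsilon_s=0$.

In split mode, $\varepsilon_s=\varepsilon'+\varepsilon''_s/s$, where
$$\varepsilon'=\frac1M\sum_iq_{t,i}-t\nabla f(y_t),\qquad \varepsilon''_s=\frac1M\sum_iu_{s,i}-st\big(\nabla f(X_t(v_s))-\nabla f(y_t)\big).$$
Every batch is fresh, and the conditional means of the increments telescope. Both errors are therefore sums of martingale differences. Lemma 4.1 gives
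$$\mathbb E\|\varepsilon'\|^2\le\frac{kS^2}{NbM},\qquad \mathbb E\|\varepsilon''_s\|^2\le\frac{s(18LD)^2}{bM}.$$
Since $\sum_s\omega_s/s\le2/N$ and $Nb\ge n/(4k)$,
$$\mathbb EB^2\le\sum_s\omega_s\mathbb E\|\varepsilon_s\|^2\le Ck^2S^2\eta^2 .$$

**Summation.** We have $\phi(\bar p_N)=A_t\Phi(x_t)$, and by convexity $\phi(x)\le A_{t-1}\Phi(x_{t-1})+t\Phi(x)$. Also $p_0=w_{t-1}$ and $p_N=w_t$. The bounds of Lemma B.1 therefore telescope to
$$A_k\,\mathbb E[\Phi(x_k)-\Phi(x)]\le\beta\|x_0-x\|^2+\frac{Ck^4S^2(\gamma^2+\eta^2)}\beta+Ck^2SD\eta .$$
Divide by $A_k\ge k^2/2$. ∎

## C Proof of Privacy

Fix two datasets that differ in one sample of machine $i$, and condition on the transcript so far. All iterates and noise variances are then fixed. Only $q_{t,i}$ and $u_{s,i}$ can differ between the datasets.

**Anchor rounds.** In split mode, Lemma 4.1 shows that $q_{t,i}$ changes by at most $2S/(Nb)\le8Sk/n$. In full mode it changes by at most $2Gk/n$. For either kind of anchor, the ratio of sensitivity to noise is thus at most $\rho/\sqrt{2k}$. The $k$ squared ratios sum to at most $\rho^2/2$.

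**Open rounds, split mode.** The sample affects at most $N$ messages, all in one block. Since $R_s$ is nondecreasing, Lemma 4.1 bounds the change in $u_{s,i}$ by $36LR_{s-1}/b\le144kNLR_{s-1}/n$. Each ratio is at most $\rho/\sqrt{2N}$.

**Open rounds, full mode.** The sample affects $kN$ messages. It changes $u_{s,i}=s\,h(v_s;\mathcal S_i)$ by at most $4NLR_{s-1}/n$. Each ratio is at most $\rho/\sqrt{2kN}$.

In either mode, the squared ratios of all releases sum to at most $\rho^2$. Lemma A.1 shows that Algorithm 1 is $\rho$-private, which proves Theorem 5.1. In Algorithm 2 each sample belongs to at most one stage, and its ratios in the other stages are zero. This proves Theorem 6.1. ∎

## D Proof of Convergence

### D.1 Proof of Theorem 5.2

Since $M\le n$, we have $\mathcal E\ge1/n$. So $kN\le k+\sqrt n/4\le n/2$, as split mode requires. The number of rounds is $k(N+1)\le2k+\mathcal E^{-1/2}$.

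Next, $\beta N^2\ge C_0S/(16D)\ge64L$. If $kU\ge1$, then $\mathcal E\ge1/k^2$ and $N=1$. Otherwise $\mathcal E\ge U/k$ and $\beta\ge C_0kLU$.

Thus Lemma 4.2 applies, with $x$ a minimizer of $f$. Since $\gamma+\eta\le\mathcal E$, each of its three terms is at most $CSD\mathcal E$. ∎

### D.2 Proof of Theorem 6.2

**Rounds.** There are at most $\sum_{j\ge1}2k/4^j\le k$ trusted rounds. Stage $j$ has $k_j(N_j+1)=O(k_j+\sqrt{L/\lambda_j})$ rounds in all. Summing over $j$ gives the bound on $T$.

**One stage.** In stage $j$, the quantity $U$ becomes $U_j\le2^{j+1}U$. We have
$$\frac{\beta_j}{\sqrt{k_j}}\ge\frac{\lambda_jk_j^{3/2}}{1024}\ge\frac{32^j\lambda_0k^{3/2}}{1024}\ge\frac{32^j}8C_0LU\ge C_0LU_j .$$
So Lemma 4.2 applies, with $\gamma_j=U_j/\sqrt M$ if $4^j\le k$, and $\gamma_j=U_j$ otherwise.

Let $\hat x_j$ minimize the regularized empirical loss of stage $j$, and let $\hat x_0$ minimize $f$. Condition on the data and on $x^{(j-1)}$, and apply Lemma 4.2 with $x=\hat x_j$. Using strong convexity and multiplying by $256$, we get
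$$\frac{\lambda_{j+1}}2\mathbb E\|x^{(j)}-\hat x_j\|^2\le\frac{\lambda_j}2\mathbb E\|x^{(j-1)}-\hat x_j\|^2+\frac{CS^2\gamma_j^2}{\lambda_j}.\tag{3}$$

Define $\mathcal V_j=\mathbb Ef(\hat x_j)+\frac{\lambda_{j+1}}2\mathbb E\|x^{(j)}-\hat x_j\|^2$. The samples of stage $j$ are independent of $(x^{(j-1)},\hat x_{j-1})$. Compare the regularized empirical losses of $\hat x_j$ and $\hat x_{j-1}$, and apply Lemma A.3:
$$\mathbb Ef(\hat x_j)+\frac{\lambda_j}2\mathbb E\|x^{(j-1)}-\hat x_j\|^2\le\mathcal V_{j-1}+\frac{4G^2}{\lambda_jn_jM}.\tag{4}$$

**Summation.** Inequalities (3) and (4) give
$$\mathcal V_j\le\mathcal V_{j-1}+\frac{CS^2}{\lambda_j}\Big(\gamma_j^2+\frac1{n_jM}\Big).$$
Since $\sum_{j:\,4^j>k}64^{-j}\le2k^{-3}$,
$$\mathcal V_J-\mathcal V_0\le\frac{CS^2}{\lambda_0}\Big(\frac{U^2}M+\frac{U^2}{k^3}+\frac1{nM}\Big)\le CSD\mathcal E' .$$
Also, $\mathcal V_0\le\min f+128\lambda_0D^2$. Finally,
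$$\mathbb Ef(x^{(J)})\le\mathbb Ef(\hat x_J)+G\,\mathbb E\|x^{(J)}-\hat x_J\|\le\mathcal V_J+\frac{G^2}{2\lambda_{J+1}},$$
and $\lambda_{J+1}\ge n^8\lambda_0\ge nM\lambda_0$. Hence $\mathcal R(x^{(J)})\le CSD\mathcal E'$. ∎

## E Proof of the Lower Bound

### E.1 Triangular Contractions

The next lemma is in the spirit of the bound of Haagerup & de la Harpe (1992) for nilpotent contractions. It allows nonzero diagonal blocks, which will account for the open rounds.

**Lemma E.1.** Let $V$ be strictly lower triangular, with indices starting at $0$ and $\|V\|\le1$. Suppose the indices split into at most $m$ consecutive intervals whose diagonal blocks have norm at most $\frac12$. Then for every vector $v$ and every $a>0$,
$$\|v\|^2-\langle v,Vv\rangle-av_0\ge-\frac{a^2}2+\frac{a^2}{52m}.$$

*Proof.* We may assume there are exactly $m$ intervals. Write $v_{[j]}$ for the part of $v$ on interval $j$, and $v_{[\le j]}$ for the part on the first $j$ intervals, padded with zeros. Let $\mathbf 1_0$ be the first coordinate vector, and put
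$$y=Vv+a\mathbf 1_0,\qquad r=v-y,\qquad F_j=a^2+\|v_{[\le j]}\|^2-\|y_{[\le j]}\|^2 .$$
Expanding the squares gives
$$2\big(\|v\|^2-\langle v,Vv\rangle-av_0\big)+a^2=\|r\|^2+F_m.\tag{5}$$

For $j\le m+1$, consider $y'=Vv_{[\le j-1]}+a\mathbf 1_0$. The first row of $V$ is zero, so $\|y'\|^2\le\|v_{[\le j-1]}\|^2+a^2$. By triangularity, $y'$ agrees with $y$ on the first $j-1$ intervals. Hence $F_{j-1}\ge0$, and $\|y'_{[j]}\|^2\le F_{j-1}$ for $j\le m$.

The bound on the diagonal block gives $\|y_{[j]}\|\le\sqrt{F_{j-1}}+\frac12\|v_{[j]}\|$. Since $v=y+r$, it follows that $\|y_{[j]}\|\le2\sqrt{F_{j-1}}+\|r_{[j]}\|$. Therefore
$$F_j=F_{j-1}+2\langle y_{[j]},r_{[j]}\rangle+\|r_{[j]}\|^2\ge F_{j-1}-4\sqrt{F_{j-1}}\,\|r_{[j]}\|-\|r_{[j]}\|^2 .$$

We claim that $\sqrt{F_j}\ge\sqrt{F_{j-1}}-5\|r_{[j]}\|$. This is clear if the right side is not positive. Otherwise, the last display gives $F_j\ge\sqrt{F_{j-1}}\,\big(\sqrt{F_{j-1}}-5\|r_{[j]}\|\big)$, which implies the claim.

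Since $F_0=a^2$, summation and Cauchy–Schwarz give
$$a\le\sqrt{F_m}+5\sum_j\|r_{[j]}\|\le\sqrt{26m\,(F_m+\|r\|^2)}.$$
Substitute this into (5). ∎

### E.2 Proof of Theorem 7.1

**The instance.** Rescale $\mathcal K$ to the unit ball and divide the losses by $\min\{GD/12,LD^2/20\}$. It then suffices to construct losses that are $6$-Lipschitz and $5$-smooth.

Let $\kappa=k$ in the one-pass case and $\kappa=\sqrt k$ in the general case. Put
$$\delta=\min\{1,\kappa U\},\qquad m=643k,\qquad \ell=52m,\qquad a=\ell^{-1/2},\qquad \theta=\frac1{4\ell^2}.$$
Fix a unit vector $e_0$, let $W$ be a GOE matrix, and define
$$H(x)=\tfrac12\big\langle x,((2+\theta)I-W)x\big\rangle-a\langle e_0,x\rangle .$$
The samples are Bernoulli$(\delta)$ bits, and $f(x;z)=zH(x)$. Thus $f=\delta H$.

On the event $\mathcal G=\{\|W\|\le2+\theta\}$, the losses satisfy our assumptions. By Lemma A.5(a), $\Pr(\mathcal G)\ge\frac12$. Extend the protocol's rules in any measurable way to inputs that violate the assumptions. Let $\mathbb P'$ be the joint law of $W$, the data and the transcript, and let $\mathbb P=\mathbb P'(\cdot\mid\mathcal G)$. Then $\mathbb P\le2\mathbb P'$.

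Regard the output as the broadcast point of a round $T+1$ with no messages. By Gram–Schmidt, choose orthonormal $e_0,\dots,e_{T+1}$ so that the point of round $t$ lies in the span of $e_0,\dots,e_t$. If that point gives no new direction, choose $e_t$ by a fixed rule. Evaluations through round $t$ depend on $W$ only through $We_0,\dots,We_t$.

Let $Q=T+2$. Let $V$ be the strictly lower triangular $Q\times Q$ matrix with $V_{ij}=\langle e_i,We_j\rangle$ for $i>j$.

**First Part: a reference law.** Call every trusted round *free*. In the one-pass case, also call a round free if it takes the number of samples used per machine to or past a new positive multiple of $n/k$. There are at most $2k$ free rounds.

Cut $\{0,\dots,T+1\}$ after each free round. This gives at most $2k+1$ *stretches*. Let $V^\circ$ be $V$ with all entries between different stretches set to zero.

For a stretch $I$, let $\mathcal S_i^I$ be $\mathcal S_i$ with the following samples replaced by $0$:

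- In the general case, all samples.
- In the one-pass case, the $n_I$ samples assigned to the non-free rounds of $I$. Here $n_I\le n/k$ and $\sum_In_I\le n$.

A machine's coins enter the transcript only through its own open messages. So, given $W$, the data and the transcript, the coins of different machines remain independent. The message of machine $i$ in round $t$ therefore has a conditional law $\pi_{t,i}(\mathcal S_i)$ that depends only on the transcript so far and on that machine's evaluations. We fix a version of this kernel for all inputs.

Define a law $\mathbb P^0$ by changing one thing in $\mathbb P'$. In each non-free round $t$ of each stretch $I$, machine $i$ draws its message from $\pi_{t,i}(\mathcal S_i^I)$.

Under $\mathbb P^0$, the non-free rounds of $I$ use none of the products $We_j$ with $j\in I$. Only the last round of $I$ can be free, and its point is chosen before its messages. So all the vectors $e_j$, $j\in I$, can be generated before any of these products is revealed. Applying Lemma A.5(b) to one stretch after another shows that, under $\mathbb P^0$, the entries of $V^\circ$ below the diagonal and inside the stretches are i.i.d. $\mathcal N(0,1/d)$.

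**Second Part: the privacy budget.** By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb P^0)\le\log2+\sum_i\sum_I\ \sum_{t\in I\text{ non-free}}\mathbb E_{\mathbb P}\,\mathrm{KL}\big(\pi_{t,i}(\mathcal S_i)\,\|\,\pi_{t,i}(\mathcal S_i^I)\big).$$

Fix $W\in\mathcal G$, the data, $i$ and $I$. Consider the KL divergence between the transcripts before and after $\mathcal S_i$ is replaced by $\mathcal S_i^I$. Its chain-rule expansion has nonnegative terms and contains the innermost sum above. By Lemma A.2, that sum is at most $g^2\rho^2/2$, where $g$ is the number of ones replaced. In the general case $\mathcal S_i^I$ does not depend on $I$, so the same bound covers the entire sum over $I$ and $t$.

Among $n'$ samples, $\mathbb Eg^2\le\delta^2n'^2+\delta n'$. In the one-pass case, $\sum_In_I^2\le n^2/k$. So in both cases,
$$\mathrm{KL}(\mathbb P\|\mathbb P^0)\le\log2+\frac{\rho^2M}2\Big(\frac{k\delta^2n^2}{\kappa^2}+\delta n\Big)\le\log 2+kd\le2kd .$$
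Here we used $\delta\le\kappa U$, $\kappa\le k$, $\rho^2M(Un)^2=d$, and $Un\ge1$. The last of these is the assumption $d\ge\rho^2M$.

By data processing and Lemma A.5(d), under $\mathbb P$ we can write $V^\circ=V'+V''$. Here $V'$ has the law of $V^\circ$ under $\mathbb P^0$, and $\mathbb E\|V''\|_F^2\le4k$. Lemma A.5(a) gives $\mathbb E\|V'\|\le2\sqrt{Q/d}$. So with probability at least $0.8$,
$$\|V''\|_F^2\le40k\qquad\text{and}\qquad\|V'\|\le\tfrac14 .$$

On this event, split each stretch greedily into maximal intervals on which the diagonal block of $V''$ has Frobenius norm at most $\frac14$. Suppose an interval ends before its stretch does. By maximality and strict triangularity, its columns of $V''$ have total squared norm above $\frac1{16}$. Hence there are at most $2k+1+640k\le m$ intervals. On each of them, the diagonal block of $V$ has norm at most $\frac12$.

**Third Part: $V$ is almost a contraction.** We work under $\mathbb P'$. Let $P_j$ project onto the orthogonal complement of $e_0,\dots,e_j$. With auxiliary i.i.d. variables $\xi_{ij}\sim\mathcal N(0,1/d)$, put
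$$\Gamma_j=P_jWe_j+\tfrac1{\sqrt2}\langle e_j,We_j\rangle e_j+\sum_{i<j}\xi_{ij}e_i .$$
By Lemma A.5(b), $\Gamma_j$ is $\mathcal N(0,I/d)$ given the past, which includes $e_0,\dots,e_j$. So the $d\times Q$ matrix $\Gamma$ with these columns has i.i.d. Gaussian entries. For the same reason, the numbers $\langle e_i,\Gamma_j\rangle$ with $i\le j$ are i.i.d. $\mathcal N(0,1/d)$. Let $V^{\rm up}$ be the upper triangular matrix they form.

For $i>j$ we have $\langle e_i,\Gamma_j\rangle=V_{ij}$. Therefore
$$\|V\|\le\|\Gamma\|+\|V^{\rm up}\|,\qquad |\langle e_j,We_j\rangle|\le\sqrt2\,\|V^{\rm up}\| .$$
Since $d\ge CTk^4$, the ratio $\sqrt{Q/d}\,/\theta$ is as small as we wish for large $C$. By Lemma A.5(a) and $\mathbb P\le2\mathbb P'$, with $\mathbb P$-probability at least $0.9$,
$$\|V\|\le1+\theta/4,\qquad \max_j|\langle e_j,We_j\rangle|\le\theta/2 .$$

Write $x_{\rm out}=\sum_jv_je_j$ and $\tilde V=V/(1+\theta/4)$. On the events of the second and third parts, $\tilde V$ satisfies the assumptions of Lemma E.1, and $\|V-\tilde V\|\le\theta/4$. Hence
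$$\begin{aligned}H(x_{\rm out})&=(1+\tfrac\theta2)\|v\|^2-\langle v,Vv\rangle-\tfrac12\sum_j\langle e_j,We_j\rangle v_j^2-av_0\\&\ge\|v\|^2-\langle v,\tilde Vv\rangle-av_0\ \ge\ -\frac{a^2}2+\frac{a^2}\ell .\end{aligned}\tag{6}$$

**Fourth Part: the optimum.** Use the basis of Lemma A.5(c), and let $A$ be the adjacency matrix of the path on $\ell$ vertices. We have $|\sqrt x-1|\le|x-1|$ and $\ell^2\le d$. So the leading $\ell\times\ell$ block of $W$ has expected squared Frobenius distance at most $8\ell/d$ from $A$, under $\mathbb P'$. Since $d\ge Ck^5$, this distance is at most $\theta$ with $\mathbb P$-probability at least $0.9$.

Let $x^\circ$ have coordinates $a(1-\frac j{\ell+1})$ for $j=1,\dots,\ell$ in this basis, and zero afterwards. Then $\|x^\circ\|\le1$, and on these $\ell$ coordinates $(2I-A)x^\circ=ae_0$. On the event just described,
$$H(x^\circ)\le-\frac{a^2}2\Big(1-\frac1{\ell+1}\Big)+\theta\le-\frac{a^2}2+\frac{a^2}{2\ell}+\theta.\tag{7}$$

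With $\mathbb P$-probability at least $\frac12$, both (6) and (7) hold. In that case
$$H(x_{\rm out})-\min_{\mathcal K}H\ge\frac1{2\ell^2}-\theta=\theta .$$
This gap is always nonnegative. So for some fixed $W\in\mathcal G$,
$$\mathcal R(x_{\rm out})\ge\frac{\delta\theta}2=c\,\frac{\min\{1,\kappa U\}}{k^2}.$$
Undoing the rescaling proves both claims of the theorem. ∎
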